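# A direct approach to the oracle properties of adaptive group differential-geometric least angle regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short proof of the oracle properties of adaptive group differential-geometric least angle regression, for a generalized linear model with a smooth link function and a fixed number of predictors. Irrelevant groups are excluded by boundedness of the scaled score statistics, before anything is known about convergence of the estimator. What remains is an approximate root of the likelihood equations of the true model. Besides moment and nonsingularity conditions, we assume that the estimator stays, with high probability, in a compact set on which the expected score of the true model has a single zero. Given the other assumptions, this is also necessary. A Poisson example shows that it cannot be omitted.

*Some key words*: Differential-geometric least angle regression; Generalized linear model; Group selection; Oracle property; Z-estimator.

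## 1. INTRODUCTION

This paper concerns the large-sample behaviour of the group selection method of Augugliaro et al. (2016). Their method extends least angle regression (Efron et al., 2004), and its differential-geometric version (Augugliaro et al., 2013), to generalized linear models with grouped predictors. Their Theorem 3 states that its adaptive form has the oracle properties. Fan & Li (2001) establish such properties for penalized likelihood by finding an $N^{1/2}$-consistent local maximizer, showing that it is sparse, and deriving its limiting distribution. Zou (2006) treats the adaptive lasso through the limit of a rescaled convex objective function, and then obtains selection consistency from the optimality conditions. Nardi & Rinaldo (2008) consider the adaptive group lasso. Johnson et al. (2008) and Gauss & Nagler (2024) study penalized estimating equations, for which an objective function need not exist.

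Here we prove the theorem of Augugliaro et al. (2016) by establishing sparsity first. We keep their weights, their range of tuning parameters and an arbitrary $N^{1/2}$-consistent initial estimator. The only limit theorems needed are the uniform law of large numbers and the central limit theorem. The original proof and regularity conditions are in a supplement that was not available to us, so we cannot compare with them line by line. We therefore state our conditions in full, and show that the only global requirement is implied by the conclusion of the theorem.

## 2. ADAPTIVE GROUP DIFFERENTIAL-GEOMETRIC LEAST ANGLE REGRESSION

### 2.1. Notation

We observe $N$ independent copies of $(Y,X)$, where $X=(1,X_1,\ldots,X_p)^\top$, and write $\mathbb P_N$ for the sample average. Given $X$, the response has density $\exp\{y\theta-b(\theta)+c(y)\}$, with $\theta$ in an open interval and $b''>0$. The link function determines $\theta=\theta(\eta)$ and the mean $\mu(\eta)=b'\{\theta(\eta)\}$ as functions of $\eta=X^\top\beta$. We take $\theta(\cdot)$ to be twice continuously differentiable, with nonzero derivative, on an open interval. Setting $w=b''(\theta)(\theta')^2>0$, the loglikelihood $\ell(\beta)$ of one observation satisfies

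$$
\partial\ell(\beta)=(Y-\mu)\theta'X,\qquad \partial^2\ell(\beta)=\{(Y-\mu)\theta''-w\}XX^\top. \tag{1}
$$

The score and the conditional Fisher information are

$$
S(\beta)=\mathbb P_N\partial\ell(\beta),\qquad I(\beta)=\mathbb P_N\{w(X^\top\beta)XX^\top\}.
$$

Their expectations under the true parameter $\beta^*$ are denoted by $s(\beta)$ and $\mathcal I(\beta)$.

The indices are divided into groups $g_0=\{0\},g_1,\ldots,g_K$. A subscript $m$ on a vector or matrix selects the block belonging to $g_m$, and a set of groups is used as a subscript in the same way. For $m\ge1$, we call $g_m$ relevant if $\beta^*_m\ne0$ and irrelevant otherwise. The set $\mathcal A^*$ consists of $g_0$ and the relevant groups. We write

$$
V=\{\beta:\beta_n=0\text{ for every irrelevant }g_n\},\qquad J=\mathcal I_{\mathcal A^*\mathcal A^*}(\beta^*).
$$

Norms are Euclidean for vectors and operator norms for matrices.

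### 2.2. The solution curve

Let $\tilde\beta$ be an initial estimator. The scaled score statistics and the weights of Augugliaro et al. (2016) are

$$
\zeta_m(\beta)=\frac{I_{mm}^{-1/2}(\beta)S_m(\beta)}{|g_m|^{1/2}},\qquad
\hat v_m=\frac{\tilde\beta_m^\top I_{mm}(\tilde\beta)\tilde\beta_m}{2|g_m|}\qquad(m=1,\ldots,K),
$$

where $I_{mm}^{1/2}$ is the Cholesky factor, so that $|g_m|\,\|\zeta_m\|^2=S_m^\top I_{mm}^{-1}S_m$.

For large $\gamma$, the curve $\hat\beta(\gamma)$ equals the intercept-only maximum likelihood estimate. As $\gamma$ decreases, a group keeps zero coefficients until $N\hat v_m\|\zeta_m\|$ reaches $\gamma$. It then enters the model, and its direction $u_m=\zeta_m/\|\zeta_m\|$ is held fixed. Between entries the curve is continued by solving

$$
S_0(\beta)=0,\qquad N\hat v_m\zeta_m(\beta)=\gamma u_m\quad\text{for each group that has entered}. \tag{2}
$$

The active set $\hat{\mathcal A}(\gamma)$ consists of $g_0$ and the groups with $\hat\beta_m(\gamma)\ne0$. By construction, $\beta=\hat\beta(\gamma)$ satisfies

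$$
S_0(\beta)=0,\qquad N\hat v_m\|\zeta_m(\beta)\|\le\gamma,\ \text{ with equality if }\beta_m\ne0\qquad(m=1,\ldots,K). \tag{3}
$$

Our main proof uses no other property of the curve.

## 3. ASYMPTOTIC RESULTS

### 3.1. Oracle properties

Throughout, $p$ and the groups are fixed, and

$$
\tilde\beta-\beta^*=O_p(N^{-1/2}),\qquad\gamma_N\to\infty,\qquad\gamma_N=o(N^{1/2}). \tag{4}
$$

We call a compact set $B$ with $\beta^*$ in its interior *regular* if it satisfies the following conditions, which are of the usual kind for a Z-estimator.

*Condition 1.* The model is defined for all $\beta\in B$, and $E\sup_{\beta\in B}\{\|\partial\ell(\beta)\|+w(X^\top\beta)\|X\|^2\}<\infty$. The supremum of $\|\partial^2\ell(\beta)\|$ over some neighbourhood of $\beta^*$ is also integrable.

*Condition 2.* The matrix $\mathcal I(\beta^*)$ is positive definite.

*Condition 3.* The only zero of $s_{\mathcal A^*}$ in $B\cap V$ is $\beta^*$.

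Condition 3 follows from the other two if $B$ is convex and $\ell$ is concave, as it is for a canonical link. Indeed, for nonzero $u\in V$ the function $t\mapsto u^\top s(\beta^*+tu)$ is then nonincreasing, with value zero and negative derivative at $t=0$.

An estimator is *localized* if, for every $\epsilon>0$, there is a regular set $B$ such that the estimator exists and lies in $B$ with probability at least $1-\epsilon$ for all large $N$. If the parameter space is itself a regular compact set, this asks only that the estimator exist with probability tending to one. If every closed ball centred at $\beta^*$ is regular, it asks in addition that the estimator be bounded in probability.

**THEOREM 1** (Augugliaro et al., 2016, Theorem 3). *Assume (4). Let $\hat\beta(\gamma_N)$ be the adaptive group differential-geometric least angle regression estimator, or any other estimator satisfying (3) with $\gamma=\gamma_N$. If it is localized, then:*

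(i) $\mathrm{pr}\{\hat{\mathcal A}(\gamma_N)=\mathcal A^*\}\to1$;

(ii) $N^{1/2}\{\hat\beta_{\mathcal A^*}(\gamma_N)-\beta^*_{\mathcal A^*}\}\to \mathcal N(0,J^{-1})$ *in distribution.*

All proofs are in the Supplementary Material, which follows § 4.

### 3.2. A comparison with the adaptive lasso argument

The idea of excluding an irrelevant group by contradicting the equality in (3) comes from Fan & Li (2001) and Zou (2006). In their arguments, $N^{1/2}$-consistency is established first, in the full model, and the score of an irrelevant predictor is then controlled by a Taylor expansion.

Neither step is needed here. The weight $\hat v_n$ is quadratic in $\tilde\beta_n$, so $N\hat v_n=O_p(1)$ for an irrelevant group. Such a group can be active only if $\|\zeta_n\|=\gamma_N/(N\hat v_n)$, which diverges, whereas $\zeta_n$ is bounded on a regular set. For the relevant groups, the inequality in (3) says that the ordinary score is $o_p(N^{-1/2})$. The classical argument for an approximate root (van der Vaart, 1998, §§ 5.2–5.3) then finishes the proof. We never differentiate $\zeta_m$, take the limit of an objective function, or determine the order in which groups enter.

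### 3.3. The localization condition

The proof of Theorem 1 does not use the results of this section, whose purpose is to describe its scope. The first gives the oracle properties in the sense of Fan & Li (2001), namely for some solution of the estimating equations, under local assumptions alone.

**PROPOSITION 1.** *Assume (4), and let Conditions 1 and 2 hold on some closed ball centred at $\beta^*$. Then every sufficiently small closed ball $B$ centred at $\beta^*$ is regular. For any unit vectors $u_m$, possibly random, with probability tending to one $B$ contains a point with active set $\mathcal A^*$ that satisfies (2) and (3) with $\gamma=\gamma_N$. Any estimator chosen among these points satisfies (i) and (ii).*

Properties (i) and (ii) imply consistency, and by Proposition 1 a consistent estimator is localized. Under these local assumptions, localization is therefore necessary and sufficient for the oracle properties. Any further regularity conditions that make the conclusion true must imply the hypothesis of Theorem 1.

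In two common models, localization can be verified with no restriction on the parameter space.

**PROPOSITION 2.** *Assume (4), and let $E(XX^\top)$ be finite and positive definite. Consider either the normal linear model, or the logistic model in which the predictors of the relevant groups have a joint density. If the solution curve in $\mathbb R^{p+1}$ exists down to $\gamma_N$ with probability tending to one, then $\hat\beta(\gamma_N)$ is localized, and so satisfies (i) and (ii).*

In general, existence of the curve is not enough, even with a canonical link and bounded predictors.

**PROPOSITION 3.** *There is a Poisson log-linear model with two bounded predictors, each forming a group, such that $\beta_2^*=0$, every closed ball centred at $\beta^*$ is regular, and the following holds when $\tilde\beta$ is the maximum likelihood estimator. With probability tending to one, the solution curve in $\mathbb R^3$ exists for all $\gamma\ge0$, is continuous and ends at $\tilde\beta$. Nevertheless, $\hat\beta_2(\gamma_N)\to-\infty$ in probability for every sequence $\gamma_N$ satisfying (4).*

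## 4. DISCUSSION

The two requirements on the tuning parameter have separate roles. Its divergence removes the irrelevant groups, while $\gamma_N=o(N^{1/2})$ makes the shrinkage of the relevant groups negligible. The proof shows that $\gamma_N\to\infty$ and $\gamma_N=o(N)$ suffice for (i).

The shortcut depends on the quadratic form of the weights. With weights proportional to $\|\tilde\beta_m\|$, boundedness of the scaled score statistics would not exclude irrelevant groups in the range (4). As in the original theorem, the number of predictors is fixed.

## SUPPLEMENTARY MATERIAL

We use the following uniform law of large numbers (van der Vaart, 1998, Example 19.8). Suppose that $f(z,\beta)$ is measurable in $z$ and continuous in $\beta$ on a compact set, and that $E\sup_\beta|f(Z,\beta)|<\infty$. Then $Ef(Z,\beta)$ is continuous, and $\sup_\beta|\mathbb P_Nf(Z,\beta)-Ef(Z,\beta)|\to0$ almost surely.

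### Proof of Theorem 1

Write $\hat\beta=\hat\beta(\gamma_N)$ and fix a regular set $B$. Until the last paragraph, statements about $\hat\beta$ are restricted to the event that it exists and lies in $B$.

By the uniform law, $S\to s$ and $I\to\mathcal I$ uniformly on $B$, with continuous limits. Since $w>0$, Condition 2 makes $\mathcal I(\beta)$ positive definite throughout $B$. By compactness there is a constant $C$ such that, with probability tending to one,

$$
C^{-1}\|S_m(\beta)\|\le\|\zeta_m(\beta)\|\le C\qquad(\beta\in B;\ m=1,\ldots,K). \tag{5}
$$

Also $I(\tilde\beta)\to\mathcal I(\beta^*)$ in probability. By (4), therefore, $N\hat v_n=O_p(1)$ for an irrelevant group, while $\hat v_m$ has a positive limit in probability for a relevant group.

*Irrelevant groups.* Since $\gamma_N\to\infty$, with probability tending to one every irrelevant group satisfies

$$
\sup_{\beta\in B}N\hat v_n\|\zeta_n(\beta)\|\le CN\hat v_n<\gamma_N. \tag{6}
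$$

Equality in (3) is then impossible for these groups, so $\hat\beta\in V$.

*Relevant groups.* By (3) and (5), $\|S_m(\hat\beta)\|\le C\gamma_N/(N\hat v_m)$ for every relevant group, active or not. As $S_0(\hat\beta)=0$,

$$
S_{\mathcal A^*}(\hat\beta)=O_p(\gamma_N/N)=o_p(N^{-1/2}). \tag{7}
$$

Uniform convergence now gives $s_{\mathcal A^*}(\hat\beta)=o_p(1)$. By Condition 3 and compactness, $\|s_{\mathcal A^*}\|$ is bounded away from zero on $B\cap V$ outside any neighbourhood of $\beta^*$. Hence $\hat\beta-\beta^*=o_p(1)$. In particular, the probability that a relevant block of $\hat\beta$ vanishes tends to zero.

Integrating along the segment from $\beta^*$ to $\hat\beta$, which lies in $V$, gives

$$
S_{\mathcal A^*}(\hat\beta)=S_{\mathcal A^*}(\beta^*)-J_N(\hat\beta-\beta^*)_{\mathcal A^*},\qquad
J_N=-\int_0^1\mathbb P_N\partial^2_{\mathcal A^*\mathcal A^*}\ell\{\beta^*+t(\hat\beta-\beta^*)\}\,dt .
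$$

Consistency, the uniform law near $\beta^*$ and (1) show that $J_N=J+o_p(1)$. By (1) and the central limit theorem, $N^{1/2}S_{\mathcal A^*}(\beta^*)\to\mathcal N(0,J)$ in distribution. Thus (7) yields

$$
R_N:=N^{1/2}(\hat\beta-\beta^*)_{\mathcal A^*}-J^{-1}N^{1/2}S_{\mathcal A^*}(\beta^*)=o_p(1).
$$

We have shown that, for every regular $B$ and every $\delta>0$,

$$
\mathrm{pr}\bigl[\hat\beta\in B\text{ and }\{\hat{\mathcal A}(\gamma_N)\ne\mathcal A^*\text{ or }\|R_N\|>\delta\}\bigr]\to0 .
$$

By localization, $\liminf\mathrm{pr}(\hat\beta\in B)$ can be made arbitrarily close to one. This proves (i) and, by Slutsky's lemma, (ii). ∎

### Proof of Proposition 1

The use of a fixed point to solve likelihood equations goes back at least to Aitchison & Silvey (1958). Identify a vector in $V$ with its $\mathcal A^*$ block. Let $B$ be a closed ball centred at $\beta^*$, so small that the moment bounds in Condition 1 hold on it, no relevant block vanishes on it, and

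$$
\|J^{-1}\{J+E\partial^2_{\mathcal A^*\mathcal A^*}\ell(\beta)\}\|\le1/4\qquad(\beta\in B).
$$

By the uniform law and integration along segments, with probability tending to one

$$
\|\beta-\beta^*+J^{-1}\{S_{\mathcal A^*}(\beta)-S_{\mathcal A^*}(\beta^*)\}\|\le\|\beta-\beta^*\|/2\qquad(\beta\in B\cap V). \tag{8}
$$

Letting $N\to\infty$ gives the same inequality for $s$. Since $s(\beta^*)=0$, Condition 3 follows, and $B$ is regular.

Define $e_0(\beta)=0$ and, for the relevant groups,

$$
e_m(\beta)=\gamma_N|g_m|^{1/2}I_{mm}^{1/2}(\beta)u_m/(N\hat v_m).
$$

The function $e$ is continuous and uniformly $o_p(1)$ on $B$, and $S_{\mathcal A^*}(\beta^*)=o_p(1)$. By (8), with probability tending to one the map

$$
\beta\mapsto\beta+J^{-1}\{S_{\mathcal A^*}(\beta)-e(\beta)\}
$$

sends $B\cap V$ into itself. By Brouwer's theorem, a continuous map of a closed Euclidean ball into itself has a fixed point. At this point $S_{\mathcal A^*}=e$, which is (2), and (6) supplies the remaining inequalities in (3). Theorem 1 gives the last assertion. ∎

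### Proof of Proposition 2

In both models Conditions 1 and 2 hold on every closed ball centred at $\beta^*$, and $\ell$ is concave, so all these balls are regular. The statements below about the sample hold with probability tending to one.

The intercept-only estimate has a finite limit, so by (5) the first entry occurs at a value of $\gamma/N$ bounded by a constant. By (3), there is then a constant $t>0$ such that $\|\zeta_m\|\le t$ along the whole curve for every relevant group. Every point of the curve therefore satisfies

$$
\|S_{\mathcal A^*}(\beta)\|^2\le pt^2\operatorname{tr}I(\beta). \tag{9}
$$

We claim that the points of $V$ satisfying (9) lie in a fixed closed ball $B$ centred at $\beta^*$. For the linear model this is immediate: $I$ does not depend on $\beta$, it has a positive definite limit, and $S_{\mathcal A^*}(\beta)=S_{\mathcal A^*}(\beta^*)-I_{\mathcal A^*\mathcal A^*}(\beta-\beta^*)_{\mathcal A^*}$ on $V$.

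For the logistic model, let $u$ range over the unit sphere of $V$, and put $2\kappa=\min_u\{-u^\top s(\beta^*+u)\}>0$. Concavity and the uniform law give

$$
\|S_{\mathcal A^*}(\beta^*+ru)\|\ge-u^\top S(\beta^*+ru)\ge-u^\top S(\beta^*+u)\ge\kappa\qquad(r\ge1).
$$

On the other hand, $w(\eta)\le e^{-|\eta|}$, so

$$
\operatorname{tr}I(ru)\le\mathbb P_N\{\|X\|^2\exp(-R|X^\top u|)\}\qquad(r\ge R).
$$

Since $\mathrm{pr}(X^\top u=0)=0$, the expectation of the right-hand side decreases to zero as $R\to\infty$, uniformly in $u$ by Dini's theorem. Choose $R\ge1+\|\beta^*\|$ so that this expectation is below $\kappa^2/(2pt^2)$ for all $u$. By the uniform law, (9) then fails for all $\beta\in V$ with $\|\beta\|\ge R$. This proves the claim.

Up to and including the first entry of an irrelevant group, the curve lies in $V$, and hence in $B$. By (6), such an entry can occur only at some $\gamma<\gamma_N$. Therefore $\hat\beta(\gamma_N)\in B$. ∎

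### Proof of Proposition 3

Let $X_1$ take the values $-1,0,2$ with probabilities proportional to $1,1,\epsilon$, where $\epsilon>0$ is a small constant fixed below. Let $X_2$ be the indicator of $X_1=0$, and let $\beta^*=(0,\beta_1^*,0)^\top$. The predictors are bounded, $E(XX^\top)$ is positive definite and the link is canonical, so every closed ball centred at $\beta^*$ is regular. Again, statements about the sample hold with probability tending to one.

Let $n_-,n_0,n_+$ be the numbers of observations in the three cells. Let $q=(q_-,q_0,q_+)$ be their shares of the total fitted mean, and $\hat q$ their shares of the total response. Choose $\beta_1^*>0$ so large that $h=2\hat q_+-\hat q_-$ has a limit $h^*\in(3/2,2)$.

The model is saturated, so $\beta\mapsto q$ is a homeomorphism from $\{S_0=0\}$ onto the open simplex. On this set $\zeta_m=\bar y^{1/2}z_m$, where $\bar y=\mathbb P_NY$ and

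$$
z_1=\frac{h+1-q_0-3q_+}{(1-q_0+3q_+)^{1/2}},\qquad z_2=\frac{\hat q_0-q_0}{q_0^{1/2}}.
$$

The weight $\hat v_1$ has a positive limit. Since $N^{1/2}\tilde\beta_2$ has a nondegenerate normal limit, $0<\hat v_2=O_p(N^{-1})$.

*First segment.* Here $\beta_2=0$ and $q\propto(n_-e^{-\beta_1},n_0,n_+e^{2\beta_1})$. If $M_j$ is the $j$th moment of $X_1$ under $q$, then $z_1=(h-M_1)/M_2^{1/2}$, and

$$
2M_2^{3/2}\frac{dz_1}{d\beta_1}=-2M_2(q_-q_0+4q_0q_++9q_-q_+)+(h-M_1)(q_-q_0-8q_0q_+-9q_-q_+).
$$

For $\beta_1\le0$ we have $q_+\le2\epsilon\min(q_-,q_0)$. The right-hand side is then $q_-q_0\{h-q_-+O(\epsilon)\}$, with an absolute implied constant. As $h-q_->1/2$, we can fix $\epsilon$ so that this is positive. Thus $z_1$ is strictly increasing on $(-\infty,0]$, with limit $h+1$ at $-\infty$.

It follows that $X_1$ enters first, and that $\beta_1$ decreases from zero as $\gamma=N\hat v_1\bar y^{1/2}z_1$ decreases. If $\beta_1\to-\infty$, then $q_0\to0$ and $z_2\to\infty$. Hence $X_2$ enters at a finite value of $\beta_1$, at some

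$$
\gamma^{(2)}>N\hat v_1\bar y^{1/2}>\gamma_N .
$$

At this point $|z_2|=\hat v_1z_1/\hat v_2>1$. Since $z_2>-1$ everywhere, $z_2$ is positive there.

*Second segment.* System (2) now requires $(z_1,z_2)$ to equal $\gamma/\gamma^{(2)}$ times its value at entry. The second equation determines $q_0$, which increases continuously to $\hat q_0$ as $\gamma$ decreases to zero.

For each such $q_0$, the function $z_1$ is strictly decreasing in $q_+\in[0,1-q_0]$. At $q_+=1-q_0$ its numerator is at most $h-2(1-\hat q_0)=-3\hat q_-<0$. Its value at $q_+=0$ increases with $q_0$, because $h>1$, and so exceeds the value of $z_1$ at entry. The first equation therefore has a unique solution $q_+\in(0,1-q_0)$, which is continuous in $\gamma\in[0,\gamma^{(2)}]$. At $\gamma=0$ we obtain $q=\hat q$, which corresponds to $\tilde\beta$.

At $\gamma=\gamma_N$ we have $z_m=\gamma_N/(N\hat v_m\bar y^{1/2})$, so $z_1\to0$ and $z_2\to\infty$ in probability. Hence $q_0\to0$ and $q_+\to(h^*+1)/3\in(0,1)$, and

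$$
\hat\beta_2(\gamma_N)=\log\frac{q_0}{n_0}-\frac23\log\frac{q_-}{n_-}-\frac13\log\frac{q_+}{n_+}\to-\infty
$$

in probability. ∎
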